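# HOW MANY STATIONARY SOLUTIONS CAN A ROBUSTLY STABLE EXTENDED TRUST REGION SUBPROBLEM HAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We relate the number of stationary solutions of an extended trust region subproblem with $m$ linear inequalities to its radius of stability, the distance to the problems at which the stationary solution map is not lower semicontinuous. The data are normalized, and the right-hand side of the linear inequalities is measured in the maximum norm. For small $\varepsilon$, the largest number of stationary solutions of a problem of any dimension with radius at least $\varepsilon$ has logarithm of exact order $\log(1/\varepsilon)+\min\{m,\ \varepsilon^{-2}\log(2+m\varepsilon^2)\}$. It thus grows polynomially in $m$, with degree of order $\varepsilon^{-2}$. The number of local solutions of such a problem is bounded by a function of $\varepsilon$ alone.

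**Key words:** *extended trust region subproblem, stationary solution, lower semicontinuity, radius of stability, strong stability, covering number*

**Mathematics Subject Classification:** *90C20, 90C26, 90C31*

---

## 1 Introduction

This paper concerns the *extended trust region subproblem (ETRS)*

$$\begin{array}{l}\min\ \frac12x^TQx+c^Tx\\ \text{s.t. } x\in\mathbb R^n:\ x^TDx\le\alpha,\ Ax+b\le0,\end{array}\qquad (ET(\omega))$$

with parameter $\omega=(Q,c,D,\alpha,A,b)$. Here $Q$ is symmetric, $D$ is symmetric positive definite, $\alpha>0$, and $A$ has rows $A_1,\dots,A_m$. The problem arises in trust region methods for constrained optimization [5]. For $m=0$ it is the *trust region subproblem (TRS)*.

Let $S(\omega)$ be the set of stationary solutions. Earlier work connects the size of this set with its stability as follows.

(i) Lee, Tam and Yen studied finiteness of $S(\omega)$ as a necessary condition for lower semicontinuity of $S$, for linearly constrained quadratic programs [12] and for TRS [13]. Wang and Hu [21] recently examined continuous selections for TRS.

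(ii) Nghi and Tam [16, Theorem 5.4] treated ETRS and stated that $|S(\omega)|\le2^m$ if $A$ has full rank and $S$ is lower semicontinuous at $\omega$. Finiteness does hold, but this bound is too small: the problem $\min\{-x^2/2:\ x^2\le1,\ x\le2\}$ has three stationary solutions, all nondegenerate.

(iii) The stationary and local solutions of TRS are well understood [14, 15]. Enumerating active sets, as in [1, 10], gives the valid bound $(2n+1)2^m$ in place of $2^m$.

These results use only the fact that the problem is stable. We ask how the number of solutions depends on *how* stable it is. Can a problem have exponentially many stationary solutions and still be far from every unstable problem?

We measure stability by the distance $\rho(\omega)$ from $\omega$ to the parameters at which $S$ is not lower semicontinuous, in the spirit of the distance to ill-posedness [6, 18]. The data are normalized as in Section 2. The vector $b$ is measured in the maximum norm, as is usual for systems with many inequalities [3], so each hyperplane may be shifted independently. Let $N(m,\varepsilon)$ be the supremum of $|S(\omega)|$ over normalized problems of all dimensions with $m$ linear inequalities and $\rho(\omega)\ge\varepsilon$. We prove that

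$$\log N(m,\varepsilon)\ \asymp\ \log\frac1\varepsilon+\min\Big\{m,\ \frac{\log(2+m\varepsilon^2)}{\varepsilon^2}\Big\}\tag{1.1}$$

for all $m$ and all $\varepsilon$ below an absolute constant, where $\asymp$ means equality up to absolute constant factors. In particular, $N(m,\varepsilon)=m^{\Theta(1/\varepsilon^2)}$ for $m\ge\varepsilon^{-3}$.

The upper bound holds in a stronger form. In any normalized ETRS, stable or not, it bounds the number of stationary solutions that continue uniquely under all perturbations of $(c,b)$ smaller than $\varepsilon$. We also show that a normalized problem with $\rho(\omega)\ge\varepsilon$ has a number of local solutions bounded independently of both $n$ and $m$. We know of no earlier bounds of these kinds.

The upper bound rests on a known covering estimate [4, 22], which places the approximate solutions of the linearly constrained part of the problem in few convex sets. The difficulty is that a convex set can meet the boundary of the trust region in many components. We overcome it with a crossing-number argument, which shows that a small family of line segments meets every component carrying a stable solution. The use of homological invariants to measure robustness of solutions is familiar from [9].

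Section 2 fixes notation and quotes two known theorems. Section 3 splits $S$ into continuous branches. Sections 4 and 5 prove the two halves of (1.1), and Section 6 treats local solutions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I$ for the identity matrix. The set $\Omega$ of admissible parameters is open in a vector space, which we equip with the norm

$$\|\omega\|:=\max\{\|Q\|,\|c\|,\|D\|,|\alpha|,\|A\|,\|b\|_\infty\}.$$

A parameter is *normalized* if

$$D=I,\quad\alpha=1,\quad\|Q\|\le1,\quad\|c\|\le1,\quad\|A_i\|\le1\ \ (i=1,\dots,m).$$

Every ETRS takes this form after a linear change of variables and a scaling of the objective and the constraints.

A feasible point $x$ is a *stationary solution* if it has a *multiplier* $(\lambda,\mu)\ge0$ with

$$(Q+\lambda D)x+A^T\mu+c=0,\qquad\lambda(x^TDx-\alpha)=0,\qquad\mu^T(Ax+b)=0.\tag{2.1}$$

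The sets of stationary, local and global solutions are denoted by $S(\omega)$, $L(\omega)$ and $G(\omega)$. The map $S$ is *lower semicontinuous* at $\omega$ if $S(\omega)\neq\emptyset$ and every open set meeting $S(\omega)$ meets $S(\omega')$ for all $\omega'$ near $\omega$. The *radius of stability* $\rho(\bar\omega)$ is the supremum of all $\varepsilon\ge0$ such that every $\omega$ with $\|\omega-\bar\omega\|<\varepsilon$ lies in $\Omega$ and is a point of lower semicontinuity of $S$.

*Slater's condition* means that some point satisfies all constraints strictly. Under it, $G(\omega)\subset L(\omega)\subset S(\omega)$ and the multipliers of a stationary solution form a polytope. Moreover, $S$ is upper semicontinuous at $\omega$, and $G$ is continuous at $\omega$ if $G(\omega)$ is a singleton [16, Theorems 5.1 and 3.1].

We give the quadratic constraint the index $0$. For a stationary solution $x$, let $J(x)\subset\{0,\dots,m\}$ be its active set, and put

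$$a_0:=Dx,\qquad a_i:=A_i^T\ \ (i\ge1),\qquad\mathcal T_J:=\{v:\ a_i^Tv=0\ \ \forall i\in J\}.$$

*LICQ* means that the vectors $a_i$, $i\in J(x)$, are linearly independent. For a given multiplier, $P\subset J(x)$ denotes its support and $H:=Q+\lambda D$. The *index* of $H$ on a subspace is the number of negative eigenvalues of the restricted quadratic form.

We call $x$ *nondegenerate* if LICQ holds, $P=J(x)$, and $H$ is nonsingular on $\mathcal T_{J(x)}$. Equivalently, $P=J(x)$ and the matrix

$$\begin{pmatrix}H&B^T\\B&0\end{pmatrix},\qquad B:=(a_i^T)_{i\in J(x)},\tag{2.2}$$

is nonsingular.

**Lemma 2.1.** *If $x\in S(\omega)$ has a multiplier for which $H$ is positive definite, then $G(\omega)=\{x\}$. If Slater's condition holds and every stationary solution either is of this kind or is nondegenerate, then $S$ is lower semicontinuous at $\omega$.*

*Proof.* If $H$ is positive definite, $x$ is the unique minimizer of the Lagrangian. The Lagrangian equals the objective at $x$ and does not exceed it on the feasible set, so $G(\omega)=\{x\}$. Under Slater's condition such a point persists under perturbation by the continuity of $G$. A nondegenerate point persists by the implicit function theorem. □

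We shall use the following two results.

**Theorem 2.2** (Kojima [11, Sections 4 and 7]). *Let Slater's condition hold and let $x\in S(\omega)$. Assume one of the following:*

(a) *LICQ holds, and the restrictions of $H$ to the spaces $\mathcal T_J$, $P\subset J\subset J(x)$, have nonzero determinants of one sign (the determinant on $\{0\}$ being $1$);*

(b) *for every multiplier, $H$ is positive definite on $\mathcal T_P$.*

*Then $x$ has a neighborhood which contains exactly one point of $S(\omega')$ for every $\omega'$ near $\omega$, and this point tends to $x$ as $\omega'\to\omega$.*

**Theorem 2.3** (Černavskii and Väisälä; see [20]). *Let $\Phi$ be a continuous open map with discrete fibers from a connected open subset of $\mathbb R^d$ to $\mathbb R^d$. Then the points at which $\Phi$ is a local homeomorphism form a connected set. In particular, $\det\Phi'$ has the same sign at all points where $\Phi$ is a local diffeomorphism.*

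## 3 Branches of the Stationary Solution Map

For affine variational inequalities over a fixed polyhedron, lower semicontinuity around a point implies local uniqueness [7]. The next theorem is a counterpart for ETRS. Its proof uses Robinson's normal map [19].

**Theorem 3.1.** *Let $S$ be lower semicontinuous at every point of an open convex set $O\subset\Omega$. Let $\omega\in O$ and $x\in S(\omega)$. Then:*

(i) *Slater's condition holds and $S(\omega)$ is finite;*

(ii) *if LICQ holds at $x$, then $H$ is nonsingular on $\mathcal T_J$ for $P\subset J\subset J(x)$, with an index independent of $J$;*

(iii) *if LICQ fails at $x$, then $H$ is positive definite on $\mathcal T_P$ for every multiplier;*

(iv) *the graph of $S$ over $O$ is the disjoint union of the graphs of finitely many continuous maps $O\to\mathbb R^n$.*

*Proof.* (i) The problem remains feasible when $\alpha$ is slightly decreased and all $b_i$ are slightly increased. This gives Slater's condition.

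Write $\omega=(c,\theta)$, and let $\Pi_\theta$ be the Euclidean projection onto the feasible set. For $\theta$ satisfying Slater's condition, define

$$\Phi(y,\theta):=\big(\Pi_\theta(y)-y-Q\Pi_\theta(y),\ \theta\big).$$

This map is continuous, because $\Pi_\theta(y)$ is the unique global solution of an ETRS. The formulas $x=\Pi_\theta(y)$ and $y=x-Qx-c$ give a bijection between $\Phi^{-1}(\omega)$ and $S(\omega)$.

For fixed $\theta$, the first component of $\Phi$ is a semialgebraic map $\mathbb R^n\to\mathbb R^n$. Its fibers over a dense set of vectors $c$ are therefore finite, with a common bound on their size [2]. By lower semicontinuity, $|S(\omega)|$ obeys the same bound.

(ii) By the bijection above, lower semicontinuity and (i), the map $\Phi$ is open and has finite fibers on $\Phi^{-1}(O)$.

Consider a nondegenerate stationary solution, and let the columns of $U$ be an orthonormal basis of its space $\mathcal T_{J(x)}$. The projection problem at the corresponding point $y$ has the same multiplier. Hence $\Pi$ is smooth near $(y,\theta)$, with $\partial_y\Pi=U(I+\lambda U^TDU)^{-1}U^T$. It follows that

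$$(-1)^n\det\Phi'=\det\big(I+(Q-I)\partial_y\Pi\big)=\frac{\det(U^THU)}{\det(I+\lambda U^TDU)}.$$

Now return to an arbitrary pair $(x,\omega)$. By Theorem 2.3, the indices of all nondegenerate stationary solutions near $x$, for parameters near $\omega$, have one and the same parity.

*Claim.* For any multiplier of $x$ and any $J$ with $P\subset J\subset J(x)$ and $\{a_i\}_{i\in J}$ independent, $H$ is nonsingular on $\mathcal T_J$ and its index there has this parity.

To see this, relax slightly the constraints in $J(x)\setminus J$. Increase slightly the components of the multiplier indexed by $J$, obtaining $(\lambda',\mu')$. Replace $Q$ by $Q-(\lambda'-\lambda)D+\Delta$ with $\Delta$ small and symmetric, and redefine $c$ by (2.1). Then $x$ is a stationary solution with active set $J$, and it is nondegenerate whenever $H+\Delta$ is nonsingular on $\mathcal T_J$. If $H$ were singular on $\mathcal T_J$, arbitrarily small $\Delta$ would produce both parities. So $H$ is nonsingular there, and $\Delta=0$ gives the Claim.

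Adding one element to $J$ lowers the index on $\mathcal T_J$ by $0$ or $1$. Since the parity is fixed, all sets $J$ in the Claim give the same index as $P$. This proves (ii).

(iii) First take a vertex of the multiplier polytope, so that $\{a_i\}_{i\in P}$ is independent. Extend $P$ to a set $J\subset J(x)$ indexing a basis of the span of the active gradients, and pick $j\in J(x)\setminus J$.

Suppose that the restriction of $H$ to $\mathcal T_J$ has an eigenvector $v$ with a negative eigenvalue. Perturb constraint $j$ so that it stays active at $x$ and $a_j$ becomes $a_j+\tau v$, with $\tau>0$ small. For $j=0$ this is done by a symmetric change of $D$ and a change of $\alpha$, which is possible because $x\ne0$. Since $j\notin P$, the multiplier remains valid and $H$ is unchanged.

The gradients indexed by $J\cup\{j\}$ are now independent, and their orthogonal complement is $\mathcal T_J\cap v^\perp$. The index of $H$ on this space is one less than on $\mathcal T_J$. This contradicts the Claim for the perturbed problem, whose parity is the same for small $\tau$.

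Thus $H$ is positive definite on $\mathcal T_J$, and hence on $\mathcal T_P$. A general multiplier is a convex combination of vertices with positive weights. Its matrix $H$ is the same combination of theirs, and its space $\mathcal T_P$ is contained in each of theirs. This proves (iii).

(iv) By (ii) and (iii), Theorem 2.2 applies at every point of the graph. Since $S$ is upper semicontinuous with finite values, the graph is a finite covering space of $O$. The covering is trivial because $O$ is convex. □

## 4 Upper Bound for the Number of Stationary Solutions

Fix a normalized parameter $\bar\omega=(Q,\bar c,I,1,A,\bar b)$ and $0<\varepsilon\le1$. Only $(c,b)$ varies in this section, and we write $S(c,b)$. Put

$$\mathcal P_\varepsilon:=\{(c,b):\ \|c-\bar c\|<\varepsilon,\ \|b-\bar b\|_\infty<\varepsilon\}.$$

A *branch* is a continuous map $\sigma:\mathcal P_\varepsilon\to\mathbb R^n$ whose graph is a relatively open subset of the graph of $S$ over $\mathcal P_\varepsilon$. Two branches that agree at one point agree everywhere, since $\mathcal P_\varepsilon$ is connected. We call a stationary solution *$\varepsilon$-stable* if it equals $\sigma(\bar c,\bar b)$ for some branch $\sigma$. By Theorem 3.1(iv), all stationary solutions are $\varepsilon$-stable when $\rho(\bar\omega)\ge\varepsilon$.

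The following covering estimate is known [4]. We include the short perceptron proof, as used in [22].

**Lemma 4.1.** *Let $\delta>0$ and $k=\lfloor4/\delta^2\rfloor$. There is a set $Y\subset\mathbb R^n$ with $|Y|\le\binom{2m+k}{k}$ such that every $x$ with $\|x\|\le2$ satisfies $\|A(x-y)\|_\infty\le\delta$ for some $y\in Y$.*

*Proof.* Start from $y=0$. While $|A_i(x-y)|>\delta$ for some $i$, add $\delta\,\mathrm{sgn}(A_i(x-y))A_i^T$ to $y$. Each step lowers $\|x-y\|^2$ by more than $\delta^2$, so there are at most $k$ steps. Take for $Y$ all sums of at most $k$ of the vectors $\pm\delta A_i^T$, with repetition allowed. □

**Theorem 4.2.** *Let $\bar\omega$ be normalized, $0<\varepsilon\le1$, $k=\lfloor144/\varepsilon^2\rfloor$ and*

$$R:=\Big(1+\frac{12}\varepsilon\Big)\min\Big\{2^m,\binom{2m+k}{k}\Big\}.$$

*Then $(ET(\bar\omega))$ has at most $2R^2+8R+1$ $\varepsilon$-stable stationary solutions.*

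*Proof.* We may assume that a branch exists. Put $\delta=\varepsilon/6$. We work with triples $p=(x,\lambda,\mu)$ and with

$$h(p):=\max\{\|x\|-1,\,-\lambda\},\qquad\Sigma:=\{p:\ h(p)=0\}.$$

The function $h$ is convex, and $p\in\Sigma$ means exactly that $\|x\|\le1$, $\lambda\ge0$ and $\lambda(\|x\|^2-1)=0$.

*Step 1: a curve.* For $(c^*,b^*)\in\mathcal P_\delta$, let $\Gamma$ be the set of triples satisfying

$$(Q+\lambda I)x+A^T\mu+c^*=0,\quad\mu\ge0,\quad Ax+b^*\le0,\quad\mu^T(Ax+b^*)=0,$$

$$\|x\|\le2,\qquad-\delta/2\le\lambda\le2.$$

Since a branch exists, the problem with $b_i=\bar b_i+2\delta$ for all $i$ has a feasible point $x^0$. On $\Gamma$ we have

$$\delta\|\mu\|_1\le-\mu^T(Ax^0+b^*)=(A^T\mu)^T(x-x^0),$$

and the right-hand side is bounded. Hence $\Gamma$ is compact.

We choose $(c^*,b^*)$ by the usual path-following argument (cf. [8]). Put $\eta=\mu+Ax+b^*$ and $\eta^\pm=\max\{\pm\eta,0\}$. The first line of conditions becomes $\Psi(x,\lambda,\eta)=(c^*,b^*)$, where

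$$\Psi(x,\lambda,\eta):=\big(-(Q+\lambda I)x-A^T\eta^+,\ -Ax-\eta^-\big)\in\mathbb R^{n+m}.$$

The hypersurfaces $\eta_i=0$, $\lambda\in\{-\delta/2,0,2\}$ and $\|x\|\in\{1,2\}$ stratify $\mathbb R^{n+1+m}$, and $\Psi$ is polynomial on the closure of each stratum. By Sard's theorem we can take $(c^*,b^*)$ to be a regular value on every stratum. Its preimage then misses the strata of codimension at least two, and is a curve crossing those of codimension one at isolated points.

Thus $\Gamma$ is a finite disjoint union of arcs and closed curves. Each endpoint satisfies $\lambda=-\delta/2$, $\|x\|=2$ or $\lambda=2$. The set $\Gamma\cap\Sigma$ is finite, and $h$ changes sign along $\Gamma$ at each of its points.

At $\lambda=2$, the vector $x$ is the unique solution of a strictly convex quadratic program. The corresponding triples form a finite convex set, so there is at most one. Call it $p^*$ if it exists.

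By Lemma 2.1, at most one point of $S(c^*,b^*)$ has a multiplier with $\lambda\ge2$. Discard the branch through it, if there is one. For every other branch $\sigma$, the triples of $\Gamma\cap\Sigma$ with $x=\sigma(c^*,b^*)$ form a nonempty finite convex set. So there is exactly one, which we call $p_\sigma$.

*Step 2: convex cells.* Take $Y$ from Lemma 4.1, and put $J_y:=\{i:\ A_iy+\bar b_i\ge-3\delta\}$ for $y\in Y$. For each such set $J$ and each $\ell\in\{0,\delta,2\delta,\dots\}\cap[0,2]$, define the *cell* $W(J,\ell)$ by

$$\|x\|\le2,\quad|\lambda-\ell|\le\delta,\quad\|(Q+\ell I)x+A^T\mu+\bar c\|\le3\delta,$$

$$\mu\ge0,\quad\mu_i=0\ \ (i\notin J),\quad A_ix+\bar b_i\le\delta\ \ (\text{all }i),\quad A_ix+\bar b_i\ge-5\delta\ \ (i\in J).$$

The cells are convex, and there are at most $R$ of them. Let $X$ be their union.

Every $p\in\Gamma$ has a neighborhood in $\Gamma$ lying in one cell. Indeed, choose $\ell$ with $|\lambda-\ell|<\delta$ and $y\in Y$ with $\|A(x-y)\|_\infty\le\delta$. Nearby points $p'\in\Gamma$ satisfy $|\lambda'-\ell|\le\delta$ and $\|A(x'-y)\|_\infty\le2\delta$. If $\mu_i'>0$, then $A_ix'+b_i^*=0$, whence $i\in J_y$. The other conditions defining $W(J_y,\ell)$ follow from the triangle inequality.

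*Step 3: labelling $X\cap\Sigma$.* For $p\in X\cap\Sigma$, put

$$c(p):=-(Q+\lambda I)x-A^T\mu,$$

$$\mathcal B(p):=\{b:\ \|b-\bar b\|_\infty\le5\delta,\ Ax+b\le0,\ \mu^T(Ax+b)=0\}.$$

Then $\|c(p)-\bar c\|\le5\delta<\varepsilon$, and $\mathcal B(p)$ is convex. It is also nonempty: if $p\in W(J,\ell)$, take $b_i=-A_ix$ for $i\in J$ and $b_i=\bar b_i-\delta$ otherwise. For every $b\in\mathcal B(p)$ we have $x\in S(c(p),b)$.

For a branch $\sigma$, the set of $b\in\mathcal B(p)$ with $\sigma(c(p),b)=x$ is closed and open in $\mathcal B(p)$. It is therefore empty or all of $\mathcal B(p)$. Let $Z_\sigma$ be the set of $p\in X\cap\Sigma$ for which the latter holds. The sets $Z_\sigma$ are pairwise disjoint.

Each $Z_\sigma$ is closed and open in $X\cap\Sigma$. To see this, let $p^j\to p$ in $X\cap\Sigma$ and choose $b^j\in\mathcal B(p^j)$. Along a subsequence, $b^j\to b\in\mathcal B(p)$. If all $p^j$ lie in $Z_\sigma$, then so does $p$, by continuity of $\sigma$. If no $p^j$ lies in $Z_\sigma$, then neither does $p$, because the graph of $\sigma$ is relatively open.

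For $p\in\Gamma\cap\Sigma$ we have $c(p)=c^*$ and $b^*\in\mathcal B(p)$. Hence $\Gamma\cap Z_\sigma=\{p_\sigma\}$ for every branch not discarded.

*Step 4: crossing numbers.* Fix such a branch. By Step 3 there is a continuous function $\psi:X\to[0,1]$ that vanishes exactly on $Z_\sigma$ and equals $1$ on the rest of $X\cap\Sigma$. Define

$$\Theta(p):=\begin{cases}\exp(\mathrm i\pi\psi(p))&\text{if }h(p)\ge0,\\ \exp(-\mathrm i\pi\psi(p))&\text{if }h(p)\le0.\end{cases}$$

The two formulas agree on $X\cap\Sigma$. So $\Theta$ is continuous on $X$, and $\Theta^{-1}(1)=Z_\sigma$.

For a path $\gamma:[0,1]\to X$, write $\Theta\circ\gamma=\exp(2\pi\mathrm i w)$ with $w$ continuous, and set

$$\chi(\gamma):=\lfloor w(1)\rfloor-\lfloor w(0)\rfloor.$$

This integer is additive under concatenation and invariant under homotopies in $X$ with fixed ends. It vanishes if $\gamma$ misses $Z_\sigma$.

Let $\gamma_\sigma$ run once through the component of $\Gamma$ containing $p_\sigma$, starting at a point other than $p_\sigma$. It meets $Z_\sigma$ exactly once, and $h$ changes sign there. Therefore

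$$\chi(\gamma_\sigma)=\pm1.\tag{4.1}$$

*Step 5: few segments meet all the sets $Z_\sigma$.* The following choices do not depend on $\sigma$. Pick a point $o_W$ in each nonempty cell $W$, and a point $z_{WW'}=z_{W'W}$ in each nonempty intersection of two distinct cells. In each cell $W$, mark as *exits*:

- the point $p^*$, if it lies in $W$;
- one point with $\lambda=-\delta/2$, if there is any;
- a maximal family of points with $\|x\|=2$ whose $x$-components have pairwise inner products at most $-2$.

The last family has at most three members, since the sum of four such vectors would have squared norm at most $16-24<0$. Let $\mathcal E$ consist of the segments from each $o_W$ to the points $z_{WW'}$ and to the exits of $W$. Then $|\mathcal E|\le R(R-1)+5R=R(R+4)$.

Every endpoint of $\Gamma$ in $W$ either is $p^*$ or is joined to an exit of $W$ by a segment missing $\Sigma$. This is clear if $\lambda=-\delta/2$. If $\|x\|=2$, maximality gives an exit with $\|x'\|=2$ and $x^Tx'>-2$. The least norm on $[x,x']$ is then $\|x+x'\|/2>1$.

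By Step 2, $\gamma_\sigma$ splits into finitely many subpaths lying in cells $W_1,\dots,W_q$, with consecutive cells distinct. Slide the $j$-th division point to $z_{W_jW_{j+1}}$ inside the convex set $W_j\cap W_{j+1}$. Since the cells are convex, $\gamma_\sigma$ is homotopic in $X$, with fixed ends, to the polygonal path

$$\gamma_\sigma(0),\ o_{W_1},\ z_{W_1W_2},\ o_{W_2},\ \dots,\ o_{W_q},\ \gamma_\sigma(1).$$

If $\gamma_\sigma$ is an arc, reroute the first and last legs through exits as just described. If it is closed, the last and first legs together are homotopic to the path $o_{W_q},z_{W_qW_1},o_{W_1}$, or to a constant path when $W_q=W_1$.

In both cases $\chi(\gamma_\sigma)$ is a sum of crossing numbers of oriented segments of $\mathcal E$. By (4.1), some segment of $\mathcal E$ meets $Z_\sigma$.

Finally, $h$ is convex, so a segment meets $\Sigma$ in at most two connected components. By Step 3, each component meets at most one set $Z_\sigma$. Including the discarded one, there are thus at most $2R(R+4)+1$ branches. □

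## 5 Sharpness of the Bound

In the examples below, $\beta>0$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ are absolute and independent of $\beta$. Each example can be padded with constraints $0^Tx-1\le0$, which stay inactive under the perturbations considered.

**Example 5.1.** Given integers $K,M\ge1$, put $r=\beta/\sqrt K$. The variable $x$ consists of $t\in\mathbb R$ and $K$ blocks $(u^j,z_j)\in\mathbb R^M\times\mathbb R$. Consider

$$\begin{array}{l}\min\ -\frac12t^2+(1-\beta)t+\sum_{j=1}^K\big(2rz_j-\frac14\|u^j\|^2\big)\\[2pt] \text{s.t. }\|x\|^2\le1,\quad-z_j\le0,\quad u_i^j-z_j-3r\le0\quad(1\le i\le M,\ 1\le j\le K).\end{array}$$

Denote its data by $\bar\omega$. Within a block, we number the constraint $-z\le0$ by $0$ and the others by $1,\dots,M$.

Take $\lambda=0$ and $t=1-\beta$, and in each block take any of the $2M+1$ points

$$(u,z)=(0,0),\qquad(3re_i,0),\qquad(4re_i,r),$$

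where $e_i$ is a coordinate vector. The multipliers $(\mu_0,\mu_i)$ are $(2r,0)$, $(r/2,3r/2)$ and $(0,2r)$, respectively. Since $\|x\|^2\le(1-\beta)^2+17\beta^2<1$, we obtain $(2M+1)^K$ stationary solutions.

We show that $\rho(\bar\omega)\ge\varepsilon:=\beta r$. Note that $\varepsilon\le\beta^2$. Let $\|\omega-\bar\omega\|<\varepsilon$. The point $t=0$, $u^j=0$, $z_j=r$ verifies Slater's condition. Let $x\in S(\omega)$ have multiplier $(\lambda,\mu)$. If $\lambda\ge3/2$, then $H$ is positive definite. By Lemma 2.1, it suffices to prove that $x$ is nondegenerate when $\lambda<3/2$.

We have $\|x\|\le1+O(\varepsilon)$. The residual $\xi:=(\bar Q+\lambda I)x+\bar A^T\mu+\bar c$ satisfies $\|\xi\|=O(\varepsilon)(1+\|\mu\|)$. Its $z_j$-component gives

$$\sum_{i=0}^M\mu_i^j=2r+\lambda z_j-\xi_{z_j}.\tag{5.1}$$

Since $\mu\ge0$, it follows that $\|\mu\|\le2\beta+\lambda\|x\|+\|\xi\|$. Hence $\|\xi\|=O(\varepsilon)$.

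The $t$-component reads $(1-\lambda)t=1-\beta+O(\beta^2)$. As $|t|\le1+O(\beta^2)$ and $\lambda<3/2$, we obtain

$$\lambda\le2\beta,\qquad t=1+O(\beta).\tag{5.2}$$

Fix a block and omit $j$. Feasibility gives $z\ge-O(\varepsilon)$, and $z=O(\varepsilon)$ if constraint $0$ is active. For $i\ge1$ we have $\mu_i=(\frac12-\lambda)u_i+\xi_{u_i}$. If constraint $i$ is active, this yields

$$\mu_i=(\tfrac12-\lambda)(z+3r)+O(\varepsilon)>0.$$

There are three cases.

*Case 1: at least two of the constraints $1,\dots,M$ are active.* Then (5.1) gives $(1-3\lambda)z+(1-6\lambda)r\le O(\beta r)$, which is impossible.

*Case 2: none of them is active.* Then (5.1) gives $\mu_0>0$, so constraint $0$ is active.

*Case 3: exactly one of them is active.* Then

$$0\le\mu_0=(\tfrac12+3\lambda)r-(\tfrac12-2\lambda)z+O(\varepsilon).$$

Hence $z=O(r)$, and $\mu_0>0$ if constraint $0$ is active.

So the active set of each block is $\{0\}$, $\{i\}$ or $\{0,i\}$, with positive multipliers. The coordinate $z$ and the coordinate $u_i$ of an active constraint are $O(r)$. Every other $u_l$ is $O(|\xi_{u_l}|)$. Therefore the blocks together have norm $O(r\sqrt K+\|\xi\|)=O(\beta)$. If $\lambda=0$, then $x^TDx=1-2\beta+O(\beta^2)<\alpha$. Thus $P=J(x)$ in all cases.

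Compare (2.2) with the matrix obtained by replacing $H$ with $\bar Q$, the active rows of $A$ with those of $\bar A$, and $Dx$ with the unit vector in the $t$-direction. By the estimates above, the two differ by $O(\beta)$ in norm. After a permutation, the second matrix is block diagonal, with blocks from the list

$$(-1),\quad(-\tfrac12),\quad\begin{pmatrix}-1&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\quad\begin{pmatrix}-\frac12&0&1\\0&0&-1\\1&-1&0\end{pmatrix},\quad\begin{pmatrix}-\frac12&0&0&1\\0&0&-1&-1\\0&-1&0&0\\1&-1&0&0\end{pmatrix}.$$

All of these are nonsingular, so its inverse has norm $O(1)$. Hence (2.2) is nonsingular and $x$ is nondegenerate.

Halving $\bar A$ and $\bar b$ normalizes the problem and reduces the radius by at most a factor of two. We obtain a normalized ETRS with

$$m=K(M+1),\qquad\rho\ge\frac{\beta^2}{2\sqrt K},\qquad|S|\ge(2M+1)^K.$$

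**Example 5.2.** Let $m=0$, $\bar Q=-\frac1n\mathrm{diag}(1,\dots,n)$, $\bar c=0$, $\bar D=I$ and $\bar\alpha=1$. The stationary solutions are $0$ and $\pm e_1,\dots,\pm e_n$. We show that $\rho(\bar\omega)\ge\varepsilon:=\beta/n$.

Let $\|\omega-\bar\omega\|<\varepsilon$ and $x\in S(\omega)$. If the constraint is inactive, $x$ is nondegenerate because $Q$ is nonsingular. Otherwise $\|x\|=1+O(\varepsilon)$ and $\|(\bar Q+\lambda I)x\|=O(\varepsilon)(1+\lambda)$. It follows that $\lambda=j/n+O(\varepsilon)>0$ and $x=\pm e_j+O(\beta)$ for some $j$.

Replace $H$ by $nH$ in (2.2), which does not affect nonsingularity. The result is within $O(\beta)$ of the matrix $\mathrm{diag}(j-1,\dots,j-n)$ bordered by $\pm e_j$, whose inverse has norm at most $1$. So $x$ is nondegenerate, and Lemma 2.1 applies.

We can now determine the order of $\log N(m,\varepsilon)$.

**Theorem 5.3.** *There are absolute constants $\varepsilon_0,C_1,C_2>0$ such that, for all $m\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

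$$C_1E(m,\varepsilon)\le\log N(m,\varepsilon)\le C_2E(m,\varepsilon),$$

*where*

$$E(m,\varepsilon):=\log\frac1\varepsilon+\min\Big\{m,\frac{\log(2+m\varepsilon^2)}{\varepsilon^2}\Big\}.$$

*Proof.* The upper bound follows from Theorems 3.1(iv) and 4.2 and the inequality $\binom{2m+k}{k}\le(e(1+2m/k))^k$.

For the lower bound, take $\varepsilon_0=\beta^2/2$. Example 5.2 with $n=\lfloor\beta/\varepsilon\rfloor$ gives

$$N(m,\varepsilon)\ge\beta/\varepsilon\ge\varepsilon^{-1/2}.\tag{5.3}$$

This settles the case $m\le1$. For $m\ge2$, use Example 5.1 with

$$K=\lfloor\min\{\varepsilon_0^2/\varepsilon^2,\ m/2\}\rfloor,\qquad M=\lfloor m/K\rfloor-1.$$

It has radius at least $\varepsilon$ and at most $m$ linear constraints, and $2M+1\ge\max\{3,m/K\}$. If $K=\lfloor m/2\rfloor$, then $\log N(m,\varepsilon)\ge\frac m3\log3$. Otherwise $K\ge\varepsilon_0^2/(2\varepsilon^2)$ and $m/K\ge m\varepsilon^2$, so

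$$\log N(m,\varepsilon)\ge\frac{\varepsilon_0^2}{2\varepsilon^2}\log\max\{3,m\varepsilon^2\}.$$

Combining either estimate with (5.3) proves the lower bound. □

**Corollary 5.4.** *There is an absolute constant $C$ such that every normalized ETRS with $m\ge1$ and $|S(\bar\omega)|\ge3^{m/2}$ satisfies $\rho(\bar\omega)\le C/\sqrt m$. The order $1/\sqrt m$ is attained for every even $m$.*

*Proof.* Assume $\rho(\bar\omega)>0$. Since $\rho(\bar\omega)\le1$, Theorem 5.3 applies with $\varepsilon=\varepsilon_0\rho(\bar\omega)$. It gives $m\varepsilon^2=O(\log(2+m\varepsilon^2))$, so $m\varepsilon^2=O(1)$. For the last assertion, take $M=1$ in Example 5.1. □

## 6 Number of Local Solutions

The growth of $N(m,\varepsilon)$ as $m\to\infty$ comes entirely from stationary solutions that are not local solutions.

**Theorem 6.1.** *Let $\bar\omega$ be normalized, $\rho(\bar\omega)\ge\varepsilon>0$ and $q=\lceil1024/\varepsilon^4\rceil$. Then, for all $n$ and $m$,*

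$$|L(\bar\omega)|\le\big(1+32\,\varepsilon^{-5/2}\big)^{q+1}.$$

*Proof.* Write $\bar\omega=(Q,c,I,1,A,b)$. Theorem 3.1 applies to the open ball $O$ of radius $\varepsilon$ about $\bar\omega$.

*Step 1: bounds on multipliers.* All problems in $O$ are feasible, so there is $x^0$ with $\|x^0\|^2\le1-\varepsilon/2$ and $A_ix^0+b_i\le-\varepsilon/2$ for all $i$. Multiplying the first equation of (2.1) by $x-x^0$ gives $\frac\varepsilon4\lambda+\frac\varepsilon2\|\mu\|_1\le4$. Hence

$$\lambda\le16/\varepsilon,\qquad\|\mu\|_1\le8/\varepsilon.\tag{6.1}$$

*Step 2: distinct stationary solutions are more than $\varepsilon^2/8$ apart.* Let $x,x'\in S(\bar\omega)$ have multipliers $(\lambda,\mu)$ and $(\lambda',\mu')$, and suppose that $d=x'-x$ has norm at most $\varepsilon^2/8$. Let $(x_s,\lambda_s,\mu_s)$, $0\le s\le1$, interpolate the two triples linearly.

Define $\omega_s$ as follows. Replace $c$ by $c+s(1-s)(\lambda'-\lambda)d$. For each constraint in the support of either multiplier, change $b_i$ or $\alpha$ so that the constraint is active at $x_s$. By (6.1), $\omega_s\in O$, and $x_s\in S(\omega_s)$ with multiplier $(\lambda_s,\mu_s)$.

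The parameter $\omega_0$ differs from $\bar\omega$ only in constraints whose multiplier at $x$ is zero. So $x$ is stationary along the segment from $\bar\omega$ to $\omega_0$. The same holds for $x'$ and $\omega_1$. Thus a path in the graph of $S$ over $O$ joins $(\bar\omega,x)$ to $(\bar\omega,x')$. Theorem 3.1(iv) gives $x=x'$.

*Step 3: few small eigenvalues.* Let $x\in L(\bar\omega)$ have multiplier $(\lambda,\mu)$. We use Maurey's sampling argument [17]. If $\mu\ne0$, draw $q$ independent indices with law $\mu/\|\mu\|_1$ and give each draw the weight $\|\mu\|_1/q$. The resulting vector $\mu'$ satisfies $\mathbb E\|A^T(\mu-\mu')\|^2\le\|\mu\|_1^2/q$. So in every case there is $\mu'\ge0$, supported on at most $q$ indices from the support of $\mu$, with $\|A^T(\mu-\mu')\|\le\varepsilon/4$.

For $0\le\tau\le\varepsilon/2$, replace $Q$ by $Q-\tau I$ and $c$ by $c+\tau x+A^T(\mu-\mu')$. The new parameter lies in $O$. For it, $x$ is stationary with multiplier $(\lambda,\mu')$ and matrix $H-\tau I$, where $H=Q+\lambda I$. Let $P'$ be the support of $(\lambda,\mu')$.

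We claim that $H-\frac\varepsilon2I$ is positive definite on $\mathcal T_{P'}$. If LICQ fails, this is Theorem 3.1(iii). If LICQ holds, then $H$ is positive semidefinite on $\mathcal T_{J(x)}$ because $x\in L(\bar\omega)$. By Theorem 3.1(ii), $H-\tau I$ is nonsingular there for all $\tau\in[0,\varepsilon/2]$, hence positive definite, and it has the same index on $\mathcal T_{P'}$.

Since $\mathcal T_{P'}$ has codimension at most $q+1$, the matrix $Q+\lambda I$ has at most $q+1$ eigenvalues not exceeding $\varepsilon/2$.

*Step 4: packing.* Choose a multiplier for each of the finitely many local solutions, and let $\lambda_*$ be the least value of $\lambda$ among them. Let $V$ be spanned by the eigenvectors of $Q+\lambda_*I$ with eigenvalues at most $\varepsilon/2$. By Step 3, $\dim V\le q+1$.

Take distinct local solutions $x,x'$, put $d=x'-x$, and let $d_V$ be the projection of $d$ onto $V$. Complementarity and feasibility give

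$$(\mu'-\mu)^TAd\ge0,\qquad(\lambda'x'-\lambda x)^Td\ge\tfrac12(\lambda+\lambda')\|d\|^2.$$

Subtracting the two equations (2.1) and multiplying by $d$, we get

$$0\ge d^T(Q+\lambda_*I)d\ge\tfrac\varepsilon2\|d-d_V\|^2-\|d_V\|^2.$$

Hence $\|d_V\|\ge\frac12\sqrt\varepsilon\,\|d\|>\varepsilon^{5/2}/16$ by Step 2. The projections of the local solutions therefore lie in the unit ball of $V$ and are more than $\varepsilon^{5/2}/16$ apart. Comparing volumes gives the bound. □

The bound must be at least exponential in $\varepsilon^{-2}$, as the next example shows.

**Example 6.2.** With $\beta$ as in Section 5 and $r=\beta/\sqrt K$, consider the normalized problem

$$\min\Big\{-\tfrac12t^2+(1-\beta)t-\tfrac14\|u\|^2:\ t^2+\|u\|^2\le1,\ -r\le u_j\le r\ \ (1\le j\le K)\Big\}.$$

At each point $t=\sqrt{1-\beta^2}$, $u\in\{\pm r\}^K$, there are $K+1$ independent active constraints with positive multipliers. These $2^K$ points are therefore local solutions.

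The radius is at least $\varepsilon=\beta r=\beta^2/\sqrt K$, by the argument of Example 5.1. The origin verifies Slater's condition. For a perturbed problem and $\lambda<3/2$, at most one bound on each $u_j$ is active. So the $u$-equations give $\|\mu\|\le\|x\|+\|\xi\|$, and again $\|\xi\|=O(\varepsilon)$ and (5.2) hold. An active bound has multiplier $(\frac12-\lambda)r+O(\varepsilon)>0$. Since $\|u\|=O(\beta)$, the quadratic constraint is inactive when $\lambda=0$. The comparison matrix has the same $t$-blocks as before, together with the nonsingular blocks $(-\frac12)$ and $\left(\begin{smallmatrix}-1/2&\pm1\\ \pm1&0\end{smallmatrix}\right)$. Thus Lemma 2.1 applies.

## 7 Conclusions

For normalized ETRS, we have determined up to absolute constants the logarithm of the largest number of stationary solutions compatible with a given small radius of stability (Theorem 5.3). The upper bound also applies to the $\varepsilon$-stable solutions of problems that are otherwise unstable (Theorem 4.2). The number of local solutions is bounded in terms of the radius alone (Theorem 6.1).

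Two questions remain open. First, Theorem 6.1 and Example 6.2 place the logarithm of the largest number of local solutions between the orders $\varepsilon^{-2}$ and $\varepsilon^{-4}\log(1/\varepsilon)$, and we have not closed this gap. Second, our upper bounds use the maximum norm on $b$. We do not know whether a bound polynomial in $m$ holds when $b$ is measured in the Euclidean norm.
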